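# Kullback-Leibler Dissipation Rates of the Stochastic LQR: Rare Events and Concave Riccati Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional dissipativity theory bounds a rotated stage cost from below by a dissimilarity between the state distribution and the optimal steady-state distribution. For the Linear Quadratic Regulator (LQR) with positive definite cost and nondegenerate Gaussian noise, we ask how large a multiple of the Kullback-Leibler divergence can serve as this bound, over all policies and all distributions of finite divergence. Policies acting only on rare events limit this rate through a deterministic Riccati test. We show that the test is accurate up to a dimension-free factor, logarithmic in the closed-loop relaxation time. For three classes of systems it is exact, with explicit storage functionals. When the divergence is measured from the optimal trajectory instead of the steady state, we find the exact constant for every such LQR. Testing only affine policies can overestimate the steady-state rate by an arbitrarily large factor. Whether the Riccati test is always exact remains open.

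## 1 Introduction

Strict dissipativity connects optimality and stability in economic Model Predictive Control (MPC) [3, 19]. It also has a quantitative meaning. When the dissipation inequality holds for all inputs, it states how much economic performance must be given up in order to keep the system away from its optimal steady state.

Gros and Zanon [7] carried this theory to Markov Decision Processes, by letting the storage depend nonlinearly on the state distribution. Their example is the stochastic LQR with the Kullback-Leibler divergence $D_{\rm KL}$. They verify the dissipation inequality for Gaussian distributions evolving under the optimal policy, which is the policy relevant to their stability argument. Along that policy, any multiple of $D_{\rm KL}$ can be dissipated by enlarging the storage. Over all policies there is a limit, which is the least regret that must be paid per unit of accumulated divergence. This paper studies that limit.

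Later work treats discounted problems [9], turnpike properties [14] and learned policies [16]. For linear-quadratic problems, Schießl et al. [15] prove mean-square dissipativity for all policies and deduce turnpike properties in the Wasserstein metric. That metric does not control $D_{\rm KL}$. Vladimirov and Petersen [18] use $D_{\rm KL}$ as a storage in a non-strict dissipation inequality, for perturbations of the law of the noise. If the input, normalized by its cost, enters exactly like the noise, a sharp bound on the accumulated divergence can be deduced from a Gaussian Brascamp-Lieb inequality [6], and its constant is a squared $H_\infty$ norm. We will see that this value is incorrect in general. To our knowledge, the optimal rate has not been studied.

*Contributions:* We consider a stabilizable LQR with positive definite cost and noise covariance, and define two gains $\gamma_{\rm e}\le\gamma_{\rm c}$ of a deterministic linear system. We prove that the optimal rate $\varrho_\star$ satisfies
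$$\frac{2}{(6+4\log_2\tau)\,\gamma_{\rm e}}\le\frac{2}{\gamma_{\rm c}}\le\varrho_\star\le\frac{2}{\gamma_{\rm e}},$$
where $\tau$ is the closed-loop relaxation time. The value $2/\gamma_{\rm c}$ is the exact rate, uniformly over initial distributions, for the divergence from the optimal trajectory. The value $2/\gamma_{\rm e}$ is characterized by a sequence of Riccati inequalities, and every bounded concave solution of these yields an explicit storage functional. We deduce that $\varrho_\star=2/\gamma_{\rm e}$ for decoupled delay structures, for reversible closed loops with nonnegative spectrum, and under an explicit weak-noise condition.

Section 2 defines the rate and the gains. Section 3 proves the upper bound on $\varrho_\star$, and Section 4 the lower bound. Section 5 builds the explicit storage functionals, which Section 6 uses to obtain exact rates. Section 7 states what remains open. The technical proofs are in the Appendix.

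## 2 The Stochastic LQR and its Dissipation Rate

In this section we formulate the question and introduce the deterministic quantities used to answer it. Throughout the paper,
$$s_{k+1}=As_k+Ba_k+w_k,\qquad L(s,a)=\begin{bmatrix}s\\a\end{bmatrix}^\top H\begin{bmatrix}s\\a\end{bmatrix},\tag{1}$$
where $s_k\in\mathbb R^n$, $(A,B)$ is stabilizable, $B\neq0$ and $H\succ0$. The $w_k\sim\mathcal N(0,\Sigma_w)$ are i.i.d., with $\Sigma_w\succ0$.

Let $X$ be the stabilizing solution of the algebraic Riccati equation, and $\pi_\star(s)=-Ks$ the optimal policy. Let $\rho_\star=\mathcal N(0,\Sigma_\infty)$ be its steady-state measure and $L_0$ its average cost. As in [7], $\mathcal T_\pi\rho$ is the successor of the measure $\rho$ under the policy $\pi$, and $\mathcal L[\rho,\pi]=\mathbb E_\rho L(s,\pi(s))-L_0$.

Set $V_\star[\rho]=\mathbb E_\rho[s^\top Xs]-\mathrm{Tr}(X\Sigma_\infty)$ and $\hat R=R+B^\top XB$, where $R$ is the lower right block of $H$. Completing the square gives
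$$\mathcal L[\rho,\pi]+V_\star[\mathcal T_\pi\rho]-V_\star[\rho]=\mathbb E|v|^2,\qquad v=\hat R^{1/2}(a+Ks).\tag{2}$$
Hence $\sum_{k<T}\mathbb E|v_k|^2$ is the *regret* of a policy that reverts to $\pi_\star$ at time $T$.

We now use $\Sigma_\infty^{-1/2}s$ as the state, and keep calling it $s$. Then $\rho_\star=\mathcal N(0,I)$ and
$$s_{k+1}=Ms_k+Gv_k+N^{1/2}z_k,\qquad z_k\sim\mathcal N(0,I),\tag{3}$$
where
$$M=\Sigma_\infty^{-1/2}(A-BK)\Sigma_\infty^{1/2},\qquad G=\Sigma_\infty^{-1/2}B\hat R^{-1/2},\qquad N=I-MM^\top\succ0.$$
In particular, the spectral norm of $M$ satisfies $\|M\|<1$. Every pair $(M,G)$ with $\|M\|<1$ and $G\ne0$ occurs. Indeed, take $A=M$, $B=G$, $\Sigma_w=N$ and $L=|a|^2+\varepsilon(|s|^2-|Ms+Ga|^2)$ with $\varepsilon>0$ small.

We write $\mathcal D[\rho]=2D_{\rm KL}(\rho\,\|\,\rho_\star)$, and evaluate functionals on a random vector through its law. Let $\mathcal R=\{\rho:\mathcal D[\rho]<\infty\}$. A pair $(\rho,\pi)$ is *admissible* if $\rho\in\mathcal R$ and $\pi$ is a Borel map in $L^2(\rho)$. The measure $\mathcal T_\pi\rho$ then has a bounded density and a finite second moment, so it belongs to $\mathcal R$.

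Besides the elementary properties of $D_{\rm KL}$, we use two Gaussian inequalities:

- Talagrand's inequality [17]: $W_2(\rho,\rho_\star)^2\le\mathcal D[\rho]$.
- The entropy decay implied by the logarithmic Sobolev inequality [8]: $\mathcal D[\sqrt c\,s+\sqrt{1-c}\,z]\le c\,\mathcal D[s]$, for $c\in[0,1]$ and an independent $z\sim\mathcal N(0,I)$.

**Definition 1 (Dissipation rate).** A number $\varrho>0$ is a dissipation rate if there is a functional $\lambda:\mathcal R\to\mathbb R$, bounded below on some ball $\{\mathcal D\le\epsilon\}$ with $\epsilon>0$, such that
$$\mathcal L[\rho,\pi]-\lambda[\mathcal T_\pi\rho]+\lambda[\rho]\ge\varrho\,D_{\rm KL}(\rho\,\|\,\rho_\star)\tag{4}$$
for all admissible pairs. We denote by $\varrho_\star$ the supremum of the dissipation rates.

With $\gamma=2/\varrho$ and $\Lambda=\gamma(\lambda+V_\star)$, identity (2) turns (4) into
$$\mathcal D[\rho]+\Lambda[\mathcal T_\pi\rho]\le\Lambda[\rho]+\gamma\,\mathbb E|v|^2.\tag{5}$$
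By Talagrand's inequality, $V_\star$ is bounded on balls. The boundedness requirement is therefore the same for $\lambda$ and $\Lambda$.

The covariance of (3) after $k$ steps from a known state, with $v=0$, is
$$S_k=\sum_{l=0}^{k-1}M^lN(M^l)^\top=I-M^k(M^k)^\top.$$
Solving the two quadratic problems below gives
$$x^\top S_k^{-1}x=\max_\mu\big(|M^k\mu+x|^2-|\mu|^2\big)=\min\Big\{\sum_{l=1}^k|c_l|^2:\ x=\sum_{l=1}^kM^{l-1}N^{1/2}c_l\Big\}.\tag{6}$$

**Definition 2 (Gains).** Consider the deterministic system $\mu_{k+1}=M\mu_k+Gv_k$. Let $\gamma_\infty$, $\gamma_{\rm e}$ and $\gamma_{\rm c}$ be the least constants such that, for all horizons $T$ and all inputs,
$$\sum_{k=1}^T|\mu_k|^2\le\gamma_\infty\sum_{k<T}|v_k|^2\quad\text{if }\mu_0=0,\tag{7a}$$
$$\sum_{k=1}^T\big(|\mu_k|^2-|\mu_0|^2\big)\le\gamma_{\rm e}\sum_{k<T}|v_k|^2\quad\text{for every }\mu_0,\tag{7b}$$
$$\sum_{k=1}^T\mu_k^\top S_k^{-1}\mu_k\le\gamma_{\rm c}\sum_{k<T}|v_k|^2\quad\text{if }\mu_0=0.\tag{7c}$$

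The first is the squared $H_\infty$ norm of $(zI-M)^{-1}G$. We call the second the *excess gain* and the third the *covariance-weighted gain*. From (6) and $S_k\succeq S_1=N$, we obtain
$$\max\{\gamma_\infty,\|N^{-1/2}G\|^2\}\le\gamma_{\rm e}\le\gamma_{\rm c}\le\|N^{-1}\|\gamma_\infty.\tag{8}$$

For $\gamma>0$ and $P\succeq0$, define the Riccati map $\Phi$ by
$$\mu^\top\Phi(P)\mu=\sup_v\ (M\mu+Gv)^\top P(M\mu+Gv)-\gamma|v|^2.$$
It is monotone and convex in $P$. An upper bound on $\Phi(P)$ is understood to include finiteness of the supremum.

**Lemma 1.**

1. Inequality (7b) remains true when each term on its left is replaced by its positive part.
2. If $0<\gamma<\gamma_{\rm e}$, then (7b) with constant $\gamma$ is violated by a trajectory with $|\mu_k|>|\mu_0|$ for $k=1,\dots,T$.
3. We have $\gamma\ge\gamma_{\rm e}$ if and only if there are matrices satisfying
$$0\preceq P_T\preceq TI,\qquad I+\Phi(P_T)\preceq P_{T+1},\qquad T=0,1,\dots\tag{9}$$
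If $\gamma>\gamma_{\rm e}$, the recursion $P_0=0$, $P_{T+1}=I+\Phi(P_T)$ gives a bounded solution.

**Lemma 2.** Let $\tau=\min\{k\ge1:\|M^k\|^2\le1/2\}$. Then $\gamma_{\rm c}\le(6+4\log_2\tau)\,\gamma_{\rm e}$.

## 3 Rare-Event Policies

Shifting the mean of $\rho_\star$ produces the ratio $\gamma_\infty$ between divergence and regret. In this section we show that a policy can achieve $\gamma_{\rm e}$, by waiting for a large excursion of the state and pushing it further out.

**Theorem 1.** Every dissipation rate satisfies $\varrho\le2/\gamma_{\rm e}$.

**Remark 1.** The proof moves a mass of about $e^{-r^2|\mu_0|^2/2}$ to a region whose steady-state mass is about $e^{-r^2|\mu_k|^2/2}$. The logarithm of the ratio explains the left side of (7b). Waiting for a large Gaussian value is also the idea of the opportunistic signalling scheme in [11].

*Proof (of Theorem 1).* Let $0<\gamma<\gamma_{\rm e}$. Take a trajectory $(\mu_k,\bar v_k)$ as in Lemma 1.2, so that
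$$\Delta:=\sum_{k=1}^T\big(|\mu_k|^2-|\mu_0|^2\big)-\gamma\sum_{k<T}|\bar v_k|^2>0.$$
Let $E_k$ be the ball of center $r\mu_k$ and radius $(k+1)\sqrt r$, and set $p=\rho_\star(E_0)$. As $r\to\infty$,
$$\log\rho_\star(E_k)=-\tfrac12r^2|\mu_k|^2+o(r^2).$$
Hence $\rho_\star(E_k)=o(p)$ for $k\ge1$.

Start from $s_0\sim\rho_\star$ and apply the state feedbacks $v_k=r\bar v_k\mathbf 1_{E_k}(s_k)$. Up to the first time $k$ with $s_k\in E_k$, the state coincides with the uncontrolled stationary chain. The probability that any input is applied is thus at most $\sum_k\rho_\star(E_k)=p(1+o(1))$, and
$$\sum_{k<T}\mathbb E|v_k|^2\le pr^2(1+o(1))\sum_{k<T}|\bar v_k|^2.$$

If $s_0\in E_0$ and all $|z_k|\le\sqrt r$, then $s_k\in E_k$ for every $k\le T$. Therefore $\rho_k(E_k)\ge p(1-o(1))$. The variational formula for $D_{\rm KL}$, applied to $c\mathbf 1_{E_k}$ with $e^c=p/\rho_\star(E_k)$, gives for $k\ge1$
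$$D_{\rm KL}(\rho_k\|\rho_\star)\ge c\,\rho_k(E_k)-p\ge\tfrac12pr^2\big(|\mu_k|^2-|\mu_0|^2-o(1)\big).$$
Consequently,
$$\Psi[\rho_0]:=\sum_{k=1}^T\mathcal D[\rho_k]-\gamma\sum_{k<T}\mathbb E|v_k|^2$$
satisfies $\Psi[\rho_\star]\ge pr^2(\Delta-o(1))$. Fix $r$ such that $\Psi[\rho_\star]=2\delta>0$.

Suppose that (5) holds with $\Lambda$ bounded below on a ball. The functional $\Psi$ is lower semicontinuous in total variation, because the $v_k$ are bounded, Markov kernels are nonexpansive in that distance, and $\mathcal D$ is lower semicontinuous. By Pinsker's inequality, there is a ball $\mathcal B$ on which $\Psi\ge\delta$ and $\Lambda$ is bounded below.

From any measure in $\mathcal B$, apply the $T$ feedbacks. Then apply $\pi_\star$ for at least one step, until the measure is in $\mathcal B$ again. This takes finitely many steps, since by convexity
$$\mathcal D[\mathcal T_{\pi_\star}^k\rho]\le\mathbb E_{s\sim\rho}\,\mathcal D[\mathcal N(M^ks,S_k)]\to0.$$
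By (5), each such cycle lowers $\Lambda$ by at least $\delta$. Repeating it contradicts the lower bound on $\mathcal B$. ∎

Affine policies are much less effective when the noise is weak in an actuated direction.

**Proposition 1.** Let $\nu$ be the smallest eigenvalue of $N$. Starting from $\rho_\star$, every sequence of affine policies satisfies
$$\sum_{k=1}^T\mathcal D[\rho_k]\le\Big(2+\log\frac1\nu\Big)\gamma_\infty\sum_{k<T}\mathbb E|v_k|^2.$$

Section 6.1 gives systems in which $\gamma_\infty$ stays bounded while $\gamma_{\rm e}$ grows like $1/\nu$.

## 4 Divergence from the Optimal Trajectory

In this section we compare an arbitrary policy with $\pi_\star$ started from the same measure. This problem has an exact answer, from which a lower bound on $\varrho_\star$ follows.

The effect of the inputs on $s_k$ can be reproduced by shifting the noise. Optimizing such shifts for one terminal time is the method of [1, 4]. Here, one input sequence must pay for all terminal times together. The next lemma achieves this at the optimal cost. It rests on a finite-dimensional form of Arveson's interpolation theorem for causal operators [5], whose short proof we include.

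**Lemma 3.** For every $T$ there are vectors $d_j^k$, $0\le j<k\le T$, each linear in $v_0,\dots,v_j$, such that
$$\sum_{j<k}M^{k-1-j}Gv_j=\sum_{j<k}M^{k-1-j}N^{1/2}d_j^k\quad(k=1,\dots,T),\qquad\sum_{k=1}^T\sum_{j<k}|d_j^k|^2\le\gamma_{\rm c}\sum_{j<T}|v_j|^2.$$

We call the inputs *causal* if there is a filtration $(\mathcal F_j)$ for which $s_0$ and $v_j$ are $\mathcal F_j$-measurable, while $z_j$ is $\mathcal F_{j+1}$-measurable and independent of $\mathcal F_j$. This allows memory and randomization.

**Theorem 2.** Let $\rho_k^\star=\mathcal T_{\pi_\star}^k\rho_0$. For every initial measure $\rho_0$, every $T$ and all square-integrable causal inputs,
$$\sum_{k=1}^TD_{\rm KL}(\rho_k\,\|\,\rho_k^\star)\le\frac{\gamma_{\rm c}}2\sum_{k<T}\mathbb E|v_k|^2.\tag{10}$$
For every system (1), no smaller constant has this property.

**Remark 2.** The constant is already optimal for each Dirac measure $\rho_0$. This is the situation of an MPC prediction made from a measured state.

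*Proof (of Theorem 2).* Let $y$ be $\mathcal F_0$-measurable, and let each $d_j$ be $\mathcal F_j$-measurable. Given $y$ and the earlier variables $z_i+d_i$, the law of $z_j+d_j$ is a mixture of the laws $\mathcal N(d_j,I)$. The chain rule and convexity give
$$2D_{\rm KL}\big(\mathrm{law}(y,z+d)\,\|\,\mathrm{law}(y,z)\big)\le\sum_j\mathbb E|d_j|^2.\tag{11}$$
By Lemma 3,
$$s_k=M^ks_0+\sum_{j<k}M^{k-1-j}N^{1/2}(z_j+d_j^k).\tag{12}$$
The same expression without the shifts has law $\rho_k^\star$. Data processing and (11), with $y=s_0$, yield $2D_{\rm KL}(\rho_k\|\rho_k^\star)\le\sum_j\mathbb E|d_j^k|^2$. Summing over $k$ proves (10).

If $s_0$ and the $v_k$ are deterministic, both measures are Gaussian with covariance $S_k$. Then (10) is exactly (7c), which proves optimality. ∎

**Theorem 3.** Every $\varrho\in(0,2/\gamma_{\rm c})$ is a dissipation rate, with a storage satisfying $\mathcal D\le\Lambda\le c\,\mathcal D$ for some constant $c$. Consequently,
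$$\frac{2}{(6+4\log_2\tau)\,\gamma_{\rm e}}\le\frac2{\gamma_{\rm c}}\le\varrho_\star\le\frac2{\gamma_{\rm e}}.$$

**Remark 3.** The rotated value functional is $V_\star+\lambda=\Lambda/\gamma$. Its upper bound by the divergence is the controllability hypothesis of [7, Theorem 2], which is illustrated there along one trajectory. Here it holds on all of $\mathcal R$. We do not claim that $\lambda$ is globally bounded.

*Proof (of Theorem 3).* Let $\gamma>\gamma_{\rm c}$ and $\rho_0\in\mathcal R$. By Talagrand's inequality we can write $s_0=y+e$, with $y\sim\rho_\star$ and $\mathbb E|e|^2\le\mathcal D[\rho_0]$. We take $(y,e)$ to be $\mathcal F_0$-measurable.

By (6), the term $M^ke$ in (12) can be absorbed into additional $\mathcal F_0$-measurable shifts. Their total squared norm is at most $\|N^{-1}\|\|M\|^{2k}|e|^2$, which is summable in $k$. Without any shifts, the resulting expression has law $\rho_\star$. Using (11) and Young's inequality, we find $c'$, independent of $T$, $\rho_0$ and the policies, such that
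$$\sum_{k=1}^T\mathcal D[\rho_k]\le\gamma\sum_{k<T}\mathbb E|v_k|^2+c'\,\mathcal D[\rho_0].$$
Define the available storage [19]
$$\Lambda[\rho_0]=\sup\Big\{\sum_{k=0}^T\mathcal D[\rho_k]-\gamma\sum_{k<T}\mathbb E|v_k|^2\Big\},$$
where the supremum is over $T\ge0$ and sequences of admissible policies. It lies between $\mathcal D$ and $(1+c')\mathcal D$. Fixing the first policy in the supremum gives (5). The remaining inequalities are Lemma 2 and Theorem 1. ∎

## 5 Explicit Storage Functionals

Theorem 1 and Lemma 1 show that (9) is necessary for the rate $2/\gamma$. In this section we show that it is sufficient when the sequence $P_T$ is also bounded and concave.

**Definition 3 (Profile).** A profile is a finite or infinite sequence $P_0=0,P_1,\dots$ of symmetric matrices whose increments $C_T=P_T-P_{T-1}$ satisfy $I\succeq C_1\succeq C_2\succeq\dots\succeq0$.

For $0\preceq C\preceq I$, we define the smoothed divergence
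$$F[s,C]=\mathcal D\big[C^{1/2}s+(I-C)^{1/2}z\big],$$
where $z\sim\mathcal N(0,I)$ is independent of $s$. By data processing, $F$ is nondecreasing in $C$. Entropy decay then gives
$$F[s,C]\le\|C\|\,\mathcal D[s],\qquad F[s,I]=\mathcal D[s].\tag{13}$$

The following lemma turns inequalities between quadratic forms into an inequality between arbitrary distributions.

**Lemma 4.** Let $(P_T)_{T\le q}$ and $(Q_T)_{T\le q}$ be profiles, with increments $C_T$ and $C'_T$, such that $\Phi(P_T)\preceq Q_T$ for all $T$. Let $(s,v)$ be square-integrable, and let $s_+=Ms+Gv+N^{1/2}z$ with $z\sim\mathcal N(0,I)$ independent of $(s,v)$. Then
$$\sum_{T=1}^qF[s_+,C_T]\le\sum_{T=1}^qF[s,C'_T]+\gamma\,\mathbb E|v|^2.$$

**Theorem 4.** Suppose that a bounded infinite profile satisfies (9). Then $2/\gamma$ is a dissipation rate, with the storage functional
$$\lambda[\rho]=\frac1\gamma\sum_{T\ge1}F[\rho,P_T-P_{T-1}]-V_\star[\rho].\tag{14}$$

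**Remark 4.** For profiles that are constant from a given index on, the hypothesis is a finite system of linear matrix inequalities in $\gamma$ and the $P_T$.

*Proof (of Theorem 4).* Condition (9) forces $C_1=I$. Set $\Lambda=\sum_TF[\cdot,C_T]$. By (13),
$$\mathcal D\le\Lambda\le\big(\sup_T\mathrm{Tr}\,P_T\big)\mathcal D.$$
The sequence $Q_T=P_{T+1}-I$ is a profile with increments $C_{T+1}$, and $\Phi(P_T)\preceq Q_T$. Applying Lemma 4 and letting $q\to\infty$ gives
$$\Lambda[\mathcal T_\pi\rho]\le\Lambda[\rho]-\mathcal D[\rho]+\gamma\,\mathbb E|v|^2,$$
which is (5). ∎

Convexity of $\Phi$ provides a simple way of finding such profiles.

**Corollary 1.** Let $h\ge1$ be an integer, $\theta\in(0,1]$ and $C=\theta(\bar P-hI)$. If
$$0\preceq C\preceq I,\qquad I+\Phi(hI)\preceq hI+C,\qquad I+\Phi(\bar P)\preceq\bar P,$$
then $2/\gamma$ is a dissipation rate.

*Proof.* Let $P_T=TI$ for $T\le h$. For $T\ge h$, let $P_T=hI+t_T(\bar P-hI)$ with $t_T=\min\{1,(T-h)\theta\}$. This is a bounded profile. For $T<h$, convexity gives $\Phi(TI)\preceq(T/h)\Phi(hI)\preceq TI$. For $T\ge h$, it gives
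$$I+\Phi(P_T)\preceq hI+\big(t_T+(1-t_T)\theta\big)(\bar P-hI)\preceq P_{T+1}.$$
Theorem 4 applies. ∎

## 6 Exact Rates

We now identify systems for which Theorems 1 and 4 meet.

**Theorem 5.** We have $\varrho_\star=2/\gamma_{\rm e}$ in each of the following cases.

1. $GG^\top$ is diagonal, and $M$ has at most one nonzero entry in each row and each column.
2. $M=M^\top\succeq0$. In this case $\gamma_{\rm e}=\gamma_\infty=\|(I-M)^{-1}G\|^2$.
3. $\|N^{-1/2}G\|^2\ge26\,\|G\|^2/(1-\|M^2\|^2)^2$. In this case $\gamma_{\rm e}=\|N^{-1/2}G\|^2=\|\Sigma_w^{-1/2}B\hat R^{-1/2}\|^2$.

In cases 2 and 3, $\varrho_\star$ is itself a dissipation rate.

### 6.1 Delay lines

The following family separates the three gains. Let $e_0,\dots,e_\ell$ be the standard basis of $\mathbb R^{\ell+1}$, let $m=\sqrt{1-\nu}$ with $\nu\in(0,1)$, and set
$$Me_{i-1}=me_i\quad(1\le i\le\ell),\qquad Me_\ell=0,\qquad G=e_1.$$
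Then $N=\mathrm{diag}(1,\nu,\dots,\nu)$, and case 1 of Theorem 5 applies. Write $p_T=\sum_{k<T}m^{2k}$.

Inputs applied at different times occupy different coordinates, so $\gamma_\infty=p_\ell$. Only $v_0$ interacts with the initial state, through its $e_0$-component $\xi$. For $T\le\ell$, these two contribute $p_T(m\xi+v_0)^2-T\xi^2$ to (7b), and a longer horizon cannot increase this contribution. The other components of $\mu_0$ contribute nonpositive terms. Similarly, only the response to $v_0$ meets the diagonal entries of $S_k$ that differ from one. Therefore
$$\gamma_{\rm e}=\max_{1\le T\le\ell}\frac{Tp_T}{T-m^2p_T},\qquad\gamma_{\rm c}=\sum_{k=1}^\ell\frac{m^{2k-2}}{1-m^{2k}}.$$
As $\nu\to0$, we eventually have $\tau=\ell+1$, and
$$\gamma_\infty\to\ell,\qquad\gamma_{\rm e}\sim\frac{2\ell}{(\ell+1)\nu},\qquad\gamma_{\rm c}\sim\frac1\nu\sum_{k=1}^\ell\frac1k.$$
The logarithm in Lemma 2 thus cannot be removed, and the steady-state rate can be strictly larger than the rate of Theorem 2.

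For $\ell=1$ we obtain $\varrho_\star=2\nu$. By Proposition 1, affine policies started at $\rho_\star$ pay at least $2/(2+\log(1/\nu))$ per unit of $D_{\rm KL}$. They overestimate the rate by an unbounded factor, already with two states and one input. For $\nu<1/26$ this system satisfies case 3 strictly, so that case contains an open set of systems.

### 6.2 Illustration

We revisit the example of [7], in which $H=I$ and
$$A=\begin{bmatrix}0.8&0.5\\-0.5&0.7\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.5\end{bmatrix},\qquad\Sigma_w=\begin{bmatrix}2&-1\\-1&1.6\end{bmatrix}.$$
The values below are numerical and rounded. One finds $K=[-0.251\ \ 0.677]$, $\hat R=1.699$ and $\gamma_\infty=0.4044$. At $\gamma=\gamma_\infty$, the equation $\bar P=I+\Phi(\bar P)$ has the solution
$$\bar P=\Sigma_\infty^{1/2}\begin{bmatrix}1.100&0.370\\0.370&1.439\end{bmatrix}\Sigma_\infty^{1/2}.$$
Take $h=2$ and $\theta=3/8$ in Corollary 1. The eigenvalues of $C$ are $0.22$ and $0.95$, and those of $I+C-\Phi(2I)$ are $0.04$ and $0.72$. The corollary applies, so Theorem 1 and (8) give $\varrho_\star=2/\gamma_\infty\approx4.95$. An optimal storage functional is
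$$\lambda[\rho]=\frac1{\gamma_\infty}\Big(2\mathcal D[\rho]+2F[\rho,C]+F[\rho,\tfrac23C]\Big)-V_\star[\rho].$$
For comparison, the rate used in [7], for Gaussian measures along the optimal policy, is $3.14$.

## 7 Conclusion

We have related the Kullback-Leibler dissipation rate of the LQR with nondegenerate Gaussian noise to the Riccati inequalities (9). Rare events make these inequalities necessary, and a bounded concave solution is sufficient. This determines the rate exactly for the systems of Theorem 5. A causal factorization determines it within the factor $6+4\log_2\tau$ in general, and gives the exact constant for the divergence from the optimal trajectory.

We have not proved that $\varrho_\star=2/\gamma_{\rm e}$ for every system, and we know no counterexample. The obstacle for our method is that a sequence of noncommuting matrices need not have a least concave majorant.

## 8 Appendix

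### 8.1 Proof of Lemma 1

Split the set $\{k\le T:|\mu_k|>|\mu_0|\}$ into maximal intervals $\{i+1,\dots,j\}$. For each interval we have $|\mu_i|\le|\mu_0|$, so
$$\sum_{k=i+1}^j\big(|\mu_k|^2-|\mu_0|^2\big)\le\sum_{k=i+1}^j\big(|\mu_k|^2-|\mu_i|^2\big).$$
The pieces $\mu_i,\dots,\mu_j$ use disjoint sets of inputs. Applying (7b) to each piece proves claim 1. If the whole trajectory violates (7b) with constant $\gamma$, then so does one of the pieces. This proves claim 2.

Summing (9) along a trajectory gives
$$\sum_{k=0}^T|\mu_k|^2-\gamma\sum_{k<T}|v_k|^2\le\mu_0^\top P_{T+1}\mu_0\le(T+1)|\mu_0|^2,$$
so $\gamma\ge\gamma_{\rm e}$. Conversely, let $\gamma\ge\gamma_{\rm e}$. Then $\sup_v\sum_{k<T}(|\mu_k|^2-\gamma|v_k|^2)$ lies in $[0,T|\mu_0|^2]$. It is a quadratic form $\mu_0^\top P_T\mu_0$, and dynamic programming gives $P_{T+1}=I+\Phi(P_T)$.

If $\gamma>\gamma_{\rm e}\ge\gamma_\infty$, split $\mu_k$ into its free and forced responses. Young's inequality and (7a) bound the supremum by a constant times $\sum_k|M^k\mu_0|^2$, uniformly in $T$. ∎

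### 8.2 Proof of Lemma 2

Let $\mu_0=0$ and fix $k$. For each power of two $d=1,2,4,\dots$ with $d\le k$, set
$$d'=\min\{2d-1,k\},\qquad h=\lfloor d/2\rfloor,\qquad y_d=\sum_{l=d}^{d'}M^{l-h-1}Gv_{k-l},\qquad\mathcal E_{k,d}=\sum_{l=d}^{d'}|v_{k-l}|^2.$$
Then $\mu_k=\sum_dM^{\lfloor d/2\rfloor}y_d$.

The vector $y_d$ is the forced response, after $d'-h$ steps, to the inputs $v_{k-d'},\dots,v_{k-d}$ followed by $d-h-1$ zeros. Apply these inputs from the initial state that attains the maximum in (6) for $y_d^\top S_{d'-h}^{-1}y_d$. Since $\|M\|<1$, each of the last $d-h\ge d/2$ states has a norm at least that of the final state. Lemma 1.1 therefore gives
$$y_d^\top S_{d'-h}^{-1}y_d\le2\gamma_{\rm e}\,\mathcal E_{k,d}/d.$$
By the second formula in (6), we can write
$$M^hy_d=\sum_{l=h+1}^{d'}M^{l-1}N^{1/2}c_{l,d},\qquad\sum_l|c_{l,d}|^2\le2\gamma_{\rm e}\,\mathcal E_{k,d}/d.$$
An index $l$ is used only when $l/2<d<2l$, hence for at most two values of $d$. Adding these representations and using (6) again, we obtain
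$$\mu_k^\top S_k^{-1}\mu_k\le4\gamma_{\rm e}\sum_d\mathcal E_{k,d}/d.$$

For fixed $d$, each input appears in $\mathcal E_{k,d}$ for at most $d$ values of $k$. The terms with $k\le\tau$ in (7c) thus sum to at most $4(1+\log_2\tau)\gamma_{\rm e}\sum|v_j|^2$. For $k>\tau$ we have $S_k\succeq I/2$, so the remaining terms sum to at most $2\gamma_\infty\sum|v_j|^2$. We conclude with $\gamma_\infty\le\gamma_{\rm e}$. ∎

### 8.3 Proof of Lemma 3

We stack the times $k=1,\dots,T$. Let $\mathcal G_j$ be the block column with $k$th block $\gamma_{\rm c}^{-1/2}M^{k-1-j}G$. Let $\mathcal A_j$ be the block diagonal matrix with $k$th block $M^{k-1-j}N^{1/2}$. In both, the blocks with $k\le j$ are zero.

For each $i$, the matrix $\sum_{j\ge i}\mathcal A_j\mathcal A_j^\top$ is block diagonal, with blocks $S_{k-i}$ for $k>i$ and zero otherwise. Inequality (7c), applied to inputs starting at time $i$ and then transposed, reads
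$$\sum_{j\ge i}\mathcal G_j\mathcal G_j^\top\preceq\sum_{j\ge i}\mathcal A_j\mathcal A_j^\top.$$
Let $E_i$ be the square root of the difference, with $E_T=0$. Then $\mathcal G_j\mathcal G_j^\top+E_j^2=\mathcal A_j\mathcal A_j^\top+E_{j+1}^2$. By polar decomposition, there are contractions $U_j$ such that
$$[\,\mathcal G_j\ \ E_j\,]=[\,\mathcal A_j\ \ E_{j+1}\,]\,U_j.$$
Starting from $\zeta_0=0$, define recursively
$$\begin{bmatrix}d_j\\\zeta_{j+1}\end{bmatrix}=U_j\begin{bmatrix}\sqrt{\gamma_{\rm c}}\,v_j\\\zeta_j\end{bmatrix}.$$
The vector $d_j$ is linear in $v_0,\dots,v_j$, and
$$\sqrt{\gamma_{\rm c}}\,\mathcal G_jv_j+E_j\zeta_j=\mathcal A_jd_j+E_{j+1}\zeta_{j+1},\qquad|d_j|^2+|\zeta_{j+1}|^2\le\gamma_{\rm c}|v_j|^2+|\zeta_j|^2.$$
Summing both relations over $j$ proves the lemma, with $d_j^k$ the $k$th block of $d_j$. ∎

### 8.4 Proof of Lemma 4

We move the state and the profile simultaneously. The classical ingredients are de Bruijn's identity in matrix form [12, 13] and the martingale property of scores under Gaussian smoothing, which also underlies Föllmer's drift [10]. Paying for many smoothing levels with one transport cost is suggested by the evolution variational inequality for the heat flow [2].

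*Step 1: reductions.* The functional $F[y,C]$ is jointly lower semicontinuous under $L^2$ convergence of $y$ and convergence of $C$. It is continuous where $C\prec I$. Indeed, with $\tilde y=C^{1/2}y+(I-C)^{1/2}z$,
$$F[y,C]+2\,\mathrm I(y;\tilde y)=\mathbb E|\tilde y|^2-n-\log\det(I-C).$$
The right side is continuous, and the mutual information $\mathrm I$ is also lower semicontinuous.

Fix $\theta\in(0,1)$ and $0<\delta<1-\theta$. Replace $P_T$ by $\theta P_T+\eta TI$ and $Q_T$ by $\theta Q_T+\delta TI$. For small $\eta>0$, all increments lie strictly between $0$ and $I$, and the forms
$$\mu^\top Q_T\mu+\gamma|v|^2-(M\mu+Gv)^\top P_T(M\mu+Gv),\qquad1\le T\le q,$$
are positive definite. They remain so when $M$ is replaced by a nearby invertible matrix, with $N=I-MM^\top$ changed accordingly.

It suffices to prove the lemma for these data and for $(s,v)$ taking finitely many values. Continuity then extends it to square-integrable $(s,v)$, and removes in turn the perturbation of $M$, $\eta$ and $\delta$. Finally, let $\theta\uparrow1$, using monotonicity on the right side and lower semicontinuity on the left.

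*Step 2: interpolation.* Set $b=M^{-1}G$ and $\tilde P_T=M^\top P_TM$, which is again a profile. With $J=C^{1/2}M$, the smoothed version of $s_+$ is $J(s+bv)$ plus an independent centered Gaussian vector of covariance $I-JJ^\top$. Polar decomposition of $J$ and rotation invariance of $\rho_\star$ give
$$F[s_+,C]=F[s+bv,M^\top CM].\tag{15}$$
The hypothesis says that $\tilde P_T^{1/2}\,[\,Q_T^{-1/2}\ \ \gamma^{-1/2}b\,]$ is a contraction. Equivalently,
$$\tilde P_T^{-1}-Q_T^{-1}\succeq bb^\top/\gamma.\tag{16}$$
For $t\in[0,1]$, define
$$y=s+tbv,\qquad\Pi_T=\big((1-t)Q_T^{-1}+t\tilde P_T^{-1}\big)^{-1},\qquad\Pi_0=0.$$
The formula
$$x^\top\Pi_Tx=\min\big\{(1-t)x_0^\top Q_Tx_0+t\,x_1^\top\tilde P_Tx_1:\ (1-t)x_0+tx_1=x\big\}$$
shows that $\Pi_T$ is concave in $T$. It is also strictly increasing, and $\Pi_1\prec I$. Its increments $\Gamma_T$ therefore satisfy $I\succ\Gamma_1\succeq\dots\succeq\Gamma_q\succ0$. With a dot denoting $\mathrm d/\mathrm dt$, (16) gives
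$$\dot\Pi_T\preceq-\Pi_Tbb^\top\Pi_T/\gamma.\tag{17}$$
By (15), it remains to show that $f(t)=\sum_TF[y,\Gamma_T]$ satisfies $\dot f\le\gamma\,\mathbb E|v|^2$.

*Step 3: derivative of one term.* Drop the index $T$, and set $Z=\Gamma^{-1}-I$ and $Y=y+Z^{1/2}z$. Let $\psi$ be the gradient of the log-density of $Y$, evaluated at $Y$, and let $\mathsf h$ denote differential entropy. Then
$$F[y,\Gamma]=-2\mathsf h(Y)+\mathbb E[y^\top\Gamma y]-\mathrm{Tr}\,\Gamma-\log\det\Gamma+\text{const}.$$
The density of $Y$ is a finite mixture of nondegenerate Gaussians, so we may differentiate under the integral and integrate by parts. This gives
$$\tfrac{\mathrm d}{\mathrm dt}\mathsf h(Y)=\tfrac12\mathbb E[\psi^\top\dot Z\psi]-\mathbb E[\dot y^\top\psi],\qquad\mathbb E[Y\psi^\top]=-I.$$
Set $u=Y+\Gamma^{-1}\psi$. Then
$$\mathbb E[uu^\top]=\mathbb E[yy^\top]-I-\Gamma^{-1}+\Gamma^{-1}\mathbb E[\psi\psi^\top]\Gamma^{-1}.$$
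Since $\dot Z=-\Gamma^{-1}\dot\Gamma\Gamma^{-1}$, we obtain
$$\tfrac{\mathrm d}{\mathrm dt}F[y,\Gamma]=\mathbb E[u^\top\dot\Gamma u]+2\,\mathbb E[v^\top b^\top\Gamma u].\tag{18}$$

*Step 4: orthogonality.* Fix $t$. Concavity gives $Z_1\preceq\dots\preceq Z_q$. We can thus construct $Y_{T+1}$ by adding to $Y_T$ an independent centered Gaussian vector of covariance $Z_{T+1}-Z_T$. Integration by parts gives
$$\mathbb E[\psi_T\mid Y_{T+1}]=\psi_{T+1},\qquad\mathbb E[Y_T\mid Y_{T+1}]=Y_{T+1}+(Z_{T+1}-Z_T)\psi_{T+1}.$$
As $u_T=Y_T+(I+Z_T)\psi_T$, the Markov property implies
$$\mathbb E[u_T\mid Y_{T+1},\dots,Y_q]=u_{T+1}.$$
Let $\delta_T=u_T-u_{T+1}$, with $u_{q+1}=0$. Then $\mathbb E[\delta_T\delta_{T'}^\top]=0$ for $T\ne T'$.

Set $\xi=\sum_Tb^\top\Pi_T\delta_T$. Summing (18) by parts, and then using (17) and orthogonality, we get
$$\dot f=\sum_T\mathbb E[\delta_T^\top\dot\Pi_T\delta_T]+2\,\mathbb E[v^\top\xi]\le-\frac1\gamma\mathbb E|\xi|^2+2\,\mathbb E[v^\top\xi]\le\gamma\,\mathbb E|v|^2.\qquad∎$$

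### 8.5 Proof of Proposition 1

Each $\rho_k$ is Gaussian, with some mean $\mu$ and covariance eigenvalues $\sigma_i^2\ge\nu$. We have
$$W_2(\rho_k,\rho_\star)^2=|\mu|^2+\sum_i(\sigma_i-1)^2,\qquad\mathcal D[\rho_k]=W_2(\rho_k,\rho_\star)^2+2\sum_i(\sigma_i-1-\log\sigma_i).$$
For $\sigma\ge1$, we have $2(\sigma-1-\log\sigma)\le(\sigma-1)^2$. For $\sigma=1-x<1$,
$$2(\sigma-1-\log\sigma)=x^2+2\sum_{j\ge3}\frac{x^j}{j}\le x^2\Big(1+\log\frac1{\sigma^2}\Big).$$
Hence $\mathcal D[\rho_k]\le(2+\log(1/\nu))W_2(\rho_k,\rho_\star)^2$.

Couple $s_k$ with the uncontrolled chain that has the same initial state and noise. Their difference is the forced response to $v$. Applying (7a) to each sample path gives $\sum_kW_2(\rho_k,\rho_\star)^2\le\gamma_\infty\sum_k\mathbb E|v_k|^2$. ∎

### 8.6 Proof of Theorem 5

By Theorem 1, only the lower bound on $\varrho_\star$ is needed. In cases 2 and 3 we exhibit a dissipation rate $2/\gamma$ with $\gamma\le\gamma_{\rm e}$, which forces $\gamma=\gamma_{\rm e}$.

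*Case 1.* Let $\gamma>\gamma_{\rm e}$, write $GG^\top/\gamma=\mathrm{diag}(\beta_j)$, and take the bounded solution of Lemma 1.3. Its variational description and (7a) give $G^\top P_TG\preceq\gamma_\infty I$.

The map $\Phi$ depends on $G$ only through $GG^\top$. By induction, $P_T=\mathrm{diag}(p_{T,j})$, with $\beta_jp_{T,j}\le\gamma_\infty/\gamma<1$ and
$$p_{T+1,i}=1+M_{ji}^2\,\frac{p_{T,j}}{1-\beta_jp_{T,j}}.$$
Here $j$ is the row of the nonzero entry in column $i$ of $M$, and is arbitrary if that column vanishes.

Let $\hat p_{T,j}$ be the supremum of $\sum_t\alpha_tp_{t,j}$ over finitely supported probability weights on $\{0,1,\dots\}$ with mean $T$. This sequence is bounded and concave in $T$, and $0\le\hat p_{T,j}\le T$. Hence $\mathrm{diag}(\hat p_{T,j})$ is a bounded profile.

The right side of the recursion is convex, increasing and continuous in $p_{T,j}$. By Jensen's inequality, its value at $\sum_t\alpha_tp_{t,j}$ is at most $\sum_t\alpha_tp_{t+1,i}\le\hat p_{T+1,i}$. Taking the supremum shows that the profile satisfies (9). Apply Theorem 4 and let $\gamma\downarrow\gamma_{\rm e}$.

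*Case 2.* Let $\gamma=\|(I-M)^{-1}G\|^2\le\gamma_\infty\le\gamma_{\rm e}$. Then $Gv=(I-M)v'$ with $|v'|^2\le\gamma|v|^2$. In an orthonormal eigenbasis of $M$, assign to each eigenvalue $m\in[0,1)$ the sequence $p_T=\min\{T,1/(1-m)\}$. This defines a bounded profile. In each coordinate, convexity gives
$$\mu^2+p_T\big(m\mu+(1-m)v'\big)^2\le(1+mp_T)\mu^2+(1-m)p_Tv'^2\le p_{T+1}\mu^2+v'^2.$$
Thus (9) holds, and Theorem 4 applies.

*Case 3.* Let $\gamma=\|N^{-1/2}G\|^2\le\gamma_{\rm e}$. Set $\eta=1-\|M^2\|^2$ and $\epsilon=\|G\|^2/\gamma\le\eta^2/26$. Since $MM^\top+GG^\top/\gamma\preceq I$, we have $\Phi(I)\preceq I$. Taking $v=0$, and using the triangle inequality, gives respectively the two bounds
$$M^\top PM\preceq\Phi(P)\preceq\frac{M^\top PM}{1-\epsilon\|P\|}\qquad\text{when }\epsilon\|P\|<1.\tag{19}$$
Set $C=\tfrac12(I+\Phi(I))$, so that $\Phi(I)\preceq C\preceq I$. By (19),
$$2(C-M^\top CM)\succeq I-M^\top\Phi(I)M\succeq\Big(1-\frac{1-\eta}{1-\epsilon}\Big)I\succeq(\eta-\epsilon)I.$$

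Let $\kappa=\lceil4/\eta\rceil$ and $\bar P=I+\kappa C$. We have $1\le\kappa\eta/4$. Since $\kappa+\tfrac32\le13/(2\eta)$, we also have $\epsilon(\kappa+\tfrac32)\le\eta/4$. Therefore
$$1+\epsilon\kappa(\kappa+1)\le\kappa(\eta-\epsilon)/2,$$
and so
$$M^\top\bar PM\preceq\kappa C-\epsilon\kappa(\kappa+1)I\preceq\big(1-\epsilon(\kappa+1)\big)\kappa C.$$
As $\|\bar P\|\le\kappa+1$, inequality (19) gives $I+\Phi(\bar P)\preceq\bar P$. Corollary 1 applies with $h=1$ and $\theta=1/\kappa$. ∎
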